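# Optimal Composition of Label-Free Dice Degradation Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma's Dice envelope certifies, without labels, that a mask update loses at most a chosen budget for every reference. Over $k$ updates of one image, the known guarantee is the sum $T$ of the budgets. We determine exactly how far this guarantee can be improved for unsmoothed binary Dice on nonempty, divisible masks with unlimited background. For arbitrary budgets in $(0,1)$, a composition of $k$ explicit scalar maps gives all reachable masks, all attainable pairs of initial and final scores, the largest gain, and the largest loss $L$. For $T\le1$, adding budgets is exact if and only if $k\le2$. In general,
$$\min\{1,T/T_*\}\le L\le\min\{1,T\},\qquad T_*=\tfrac34+\tfrac12\ln2\approx1.0966,$$
and the constant is optimal. Turning a perfect mask into a disjoint one takes exactly 110 one-point updates. We also give a closed form for the total budget needed to move between any two masks in small steps. The score bounds transfer to smoothed Dice on pixel grids, with an error that vanishes as masks grow. For recall-weighted F-measures, the counterpart of $T_*$ is unbounded.

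## 1 Introduction

A segmentation is often revised several times before it is used. Adaptation steps, prompts and postprocessors each replace the current mask by a new one. Verma [1] computed the largest Dice decrease that one replacement can cause over all references, and proposed accepting it when this envelope is within a budget $\tau$. For a sequence of accepted updates, Corollary 2 of [1] bounds the total loss by the sum of the budgets.

The single-update envelope is exact, but the sum lets every update face its own worst reference. An image has only one reference. We therefore ask: *given only the budgets, where can a sequence of certified updates lead, and how much Dice can it lose or gain?*

The sum does not answer this question. Three budgets of $1/3$ add to one, which appears to permit replacing a perfect mask by a disjoint one. Theorem 1 below shows that at least $7/95$ of the original foreground survives any three such updates.

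Our solution rewrites one certificate as a family of linear inequalities in the removed area and the new mask area. The area histories of certified sequences then form a convex set, whose support function obeys a scalar recursion. A change of variable makes that recursion almost a translation, which yields the sharp constants.

The contributions, for nonempty divisible masks, are (i) an exact description of the reachable masks and scores; (ii) an optimal composition theorem, with examples showing that no rule using only the budgets can improve the sum by more than a factor $T_*$; and (iii) asymptotically matching bounds on the number of certified updates needed to reach a given mask or score. Section 6 treats pixel grids and weighted F-measures.

## 2 Related work

**Label-free comparison of two predictions.** The closest work is [1]. It supplies the envelope, the additive bound, and the fact that a worst reference lies inside the baseline. Our Lemmas 1 and 2 recast that one-update result in linear form. They use the linearity of F-measure level sets, also exploited by Parambath et al. [2]. Fernández-Barrios et al. [3] bound the F1 difference of one pair exactly after its disagreements are labeled.

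**Sequences of model updates.** Usama and Qadir [4] add per-update probabilities of out-of-scope change, a bound that is tight for disjoint changes. Balachandran [5] adds the failure probabilities of successive audits. Dice differs from these quantities because every update changes its denominator.

**Optimal composition.** Our question is modeled on differential privacy. Kairouz, Oh and Viswanath [6] found the optimal composition rule for equal budgets, and Murtagh and Vadhan [7] showed that computing it for unequal budgets is #P-complete. We borrow their question but use none of their results. Our tools are dynamic programming and convex separation.

## 3 Exact reachable masks

Masks and references are measurable subsets of $\mathbb R$ of finite positive measure, identified up to null sets. We call this the *divisible model*. Only areas of intersections matter, so the dimension is immaterial. Define
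$$D(P,Y)=\frac{2|P\cap Y|}{|P|+|Y|},\qquad C(A,B)=\sup_Y\,[D(A,Y)-D(B,Y)].$$
For a pair $A,B$, write $a=|A|$, $b=|B|$, $r=|A\setminus B|$ and $q=|B\setminus A|=r+b-a$.

Fix budgets $\tau_1,\dots,\tau_k\in(0,1)$ with sum $T$. A *certified chain* is a sequence $A_0,\dots,A_k$ with $C(A_{j-1},A_j)\le\tau_j$ for every $j$. A *one-point update* has budget $0.01$.

### 3.1 Linear form of one certificate

For $0\le v<u\le\frac12$, put
$$\psi(u,v)=\frac{u(1-v)}{1-u}=v+\frac{u-v}{1-u}\in(v,1].$$

**Lemma 1 (Score inequality).** *A reference with $D(A,Y)\ge2u$ and $D(B,Y)\le2v$ exists if and only if*
$$r+vb\ge a\,\psi(u,v).\tag{1}$$
*If equality holds, every such reference has scores exactly $2u$ and $2v$, and satisfies $A\setminus B\subseteq Y\subseteq A$.*

**Proof.** Let such a reference have size $t$. From $t\ge|A\cap Y|\ge u(a+t)$ we get $t\ge t_0:=ua/(1-u)$. Hence
$$r\ge|A\cap Y|-|B\cap Y|\ge ua-vb+(u-v)t\ge a\psi(u,v)-vb.$$
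Equality in (1) makes every step tight, which gives the last assertion.

Conversely, $t_0\le a$. Choose $Y\subseteq A$ of size $t_0$ containing as much of $A\setminus B$ as possible. Then $D(A,Y)=2u$. Inequality (1) reads $r+vb\ge(1-v)t_0$, so $|B\cap Y|=(t_0-r)_+\le v(b+t_0)$. $\square$

Define
$$\varphi_\tau(v)=\begin{cases}
v+\dfrac{\tau(1-v)}{2-\tau},&v\le0,\\[2mm]
v+\dfrac{\tau}{2-\tau-2v},&0\le v\le\frac{1-\tau}2,\\[2mm]
\dfrac{1+\tau}{1-\tau}\,v,&v\ge\frac{1-\tau}2.
\end{cases}\tag{2}$$
This is a continuous increasing bijection of $\mathbb R$ with $\varphi_\tau(v)>v$. On the middle branch it equals $\psi(v+\tau/2,v)$. Let
$$K_\tau=\Big\{(\rho,\gamma):\ \rho\ge(1-\gamma)_+,\quad \rho+v\gamma\le\varphi_\tau(v)\text{ for }0\le v\le\tfrac{1-\tau}2\Big\}.$$
This set is compact and convex and contains $(0,1)$. Its points satisfy $\rho\le\tau/(2-\tau)<1$ and $\gamma>0$.

**Lemma 2 (One certified update).** *We have $C(A,B)\le\tau$ if and only if $(r/a,b/a)\in K_\tau$. For every real $v$,*
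$$\max_{(\rho,\gamma)\in K_\tau}(\rho+v\gamma)=\varphi_\tau(v).\tag{3}$$

**Proof.** Put $w=(1-\tau)/2$. By Lemma 1, $C(A,B)>\tau$ exactly when (1) holds for some $u,v$ with $u>v+\tau/2$. Since $\psi$ is continuous and strictly increasing in $u$, this happens exactly when $r+vb>a\varphi_\tau(v)$ for some $v\in[0,w)$. By continuity we may include $v=w$. This proves the first claim.

On $[0,w]$ the function $\varphi_\tau$ is convex. With $s=2-\tau-2v\ge1$, its tangent at $v$ has slope and intercept
$$\gamma=1+2\tau/s^2\in[1,1+2\tau],\qquad\rho=\tau(s-2v)/s^2\ge0.$$
This point lies in $K_\tau$ and attains (3).

For $v\le0$, we have $\rho+v\gamma\le v+(1-v)\rho\le\varphi_\tau(v)$. Equality holds at $\rho=1-\gamma=\tau/(2-\tau)$. This point is feasible because its line meets $\varphi_\tau$ at $0$ with slope below one.

For $v\ge w$, we have $\rho+v\gamma\le(v/w)(\rho+w\gamma)\le\varphi_\tau(v)$. Equality holds at $\rho=0$, $\gamma=(1+\tau)/(1-\tau)$. This point is feasible because its line meets $\varphi_\tau$ at $w$ with slope at least $1+2\tau$. $\square$

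### 3.2 Backward recursion

Set
$$\Phi=\varphi_{\tau_1}\circ\varphi_{\tau_2}\circ\cdots\circ\varphi_{\tau_k}.$$

**Theorem 1 (Exact reachability).** *A certified chain from $A$ to $B$ exists if and only if*
$$r+vb\le a\,\Phi(v)\qquad\text{for all }v\in\mathbb R.\tag{4}$$
*When it exists, it can be chosen so that each point changes label at most once.*

**Proof.** Rescale so that $a=1$. A *history* is a list of numbers $r_1,\dots,r_k$ and $a_0=1,a_1,\dots,a_k$ with $(r_j,a_j)\in a_{j-1}K_{\tau_j}$. These constraints are linear inequalities, so the histories form a compact convex set. So does their image
$$S=\Big\{\Big(\sum_jr_j,\ a_k\Big)\Big\}\subset\mathbb R^2,$$
which contains $(0,1)$. By (3), maximizing $r_k+va_k$ over the last step gives $a_{k-1}\varphi_{\tau_k}(v)$. Repeating this backwards gives
$$\max_{(R,b')\in S}(R+vb')=\Phi(v).\tag{5}$$
By Lemma 2, a certified chain yields a history with $a_j=|A_j|$ and $r_j=|A_{j-1}\setminus A_j|$. Since $r\le\sum_jr_j$, condition (4) is necessary.

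Now assume (4). We first show that $(R,b)\in S$ for some $R\ge r$. Otherwise a linear functional strictly separates $(r,b)$ from the closed convex set $S-([0,\infty)\times\{0\})$, taking its larger value at $(r,b)$. Its first coefficient is nonnegative. As $S$ is compact, that coefficient can be made positive while keeping strict separation from $S$. After normalization, this contradicts (4) and (5).

Next, $((1-b)_+,b)\in S$. Let $\gamma_j=a_j/a_{j-1}$ in the history just found. Choose $\gamma_j'$ between $1$ and $\gamma_j$, all on the same side of $1$, with product $b$. This is possible because
$$\prod_j\min(1,\gamma_j)\le b\le\prod_j\max(1,\gamma_j).$$
By convexity, $K_{\tau_j}$ has a point with second coordinate $\gamma_j'$, and hence contains $((1-\gamma_j')_+,\gamma_j')$. The resulting history removes exactly $(1-b)_+$.

Since $(1-b)_+\le r\le R$, convexity gives a history with $\sum_jr_j=r$ and $a_k=b$. The numbers $q_j=r_j+a_j-a_{j-1}$ are nonnegative and sum to $q$. Partition $A\setminus B$ into pieces of sizes $r_j$, and $B\setminus A$ into pieces of sizes $q_j$. At step $j$, remove and add the respective pieces. Lemma 2 certifies each step. $\square$

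Temporary edits therefore never help. For three budgets of $1/3$, the recursion runs $0\mapsto\frac15\mapsto\frac{44}{95}\mapsto\frac{88}{95}$, which gives the example in the introduction.

## 4 Exact loss and gain

### 4.1 Attainable scores

**Theorem 2 (Score region).** *Let $0\le v<u\le\frac12$. Over all certified chains and references:*

1. *Dice can fall from $2u$ to $2v$ if and only if $\Phi(v)\ge\psi(u,v)$.*
2. *Dice can rise from $2v$ to $2u$ if and only if $\Phi(1-\psi(u,v))\ge1-v$.*

*In both cases, the reference and all masks can be taken to be intervals.*

**Proof.** Apply Lemma 1 to the endpoints, with $a=1$ and $\psi=\psi(u,v)$. A fall requires $r+vb\ge\psi$. A rise requires $q+v\ge b\psi$, that is, $r+(1-\psi)b\ge1-v$. Theorem 1 now gives necessity.

Both of these inequalities fail at $(r,b)=(0,1)\in S$. Under the stated condition, (5) and convexity therefore give a point $(r,b)\in S$ where the relevant one is an equality. That equality implies $r\le1$. Take a corresponding history and set
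$$A_j=[R_j,\ R_j+a_j],\qquad R_j=r_1+\dots+r_j.\tag{6}$$
Both endpoints are nondecreasing and $r_j<a_{j-1}$, so $|A_{j-1}\setminus A_j|=r_j$. Thus the chain is certified, and $|A_0\setminus A_k|=r$. Lemma 1 gives a reference with exactly the required scores. It can be chosen as an initial segment of $A_0$ for a fall, or a final segment of $A_k$ for a rise. $\square$

### 4.2 Optimal composition

Let $L$ and $G$ be the suprema of $C(A_0,A_k)$ and $C(A_k,A_0)$ over certified chains. Thus $L$ is the best loss guarantee that depends only on the budgets, and $G$ is the largest possible gain.

**Theorem 3 (Optimal composition).** *Let $z$ be the unique real solution of $\Phi(z)=1-z$, and let $y=\max\{0,\Phi^{-1}(1)\}$. Then*
$$L=\min\{1,\,1-2z\},\qquad G=\frac{2(1-y)}{2-y}.$$
*The loss $L$ is attained with $Y=A_0$. The gain $G$ is attained from initial Dice zero.*

**Proof.** Note that $z<\frac12$ and $\psi(\frac12,v)=1-v$. If $z\le0$, then $\Phi(0)\ge1$, and Theorem 2 gives a fall from $1$ to $0$.

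Suppose $z>0$. Theorem 2 gives a fall from $1$ to $2z$, and no fall ending at $2v\ge2z$ is larger. For $0\le v<z$, put $x=1-v$. The condition $\psi(u,v)\le\Phi(v)$ gives
$$u-v\le\ell(v):=\frac{\Phi(v)}{x+\Phi(v)}-v.$$
Since $\ell(z)=\frac12-z$, it suffices to show $\ell'\ge0$ on $(0,z)$ away from the finitely many breakpoints. With $\Delta=\Phi(v)-v$, this is the inequality
$$x\,\Phi'(v)\ge x+\Delta+\Delta^2.\tag{7}$$

We prove (7) for each partial composition in turn, starting from the identity, where it is an equality. All intermediate values lie in $[0,x]$, because $\Phi(v)\le1-z\le x$. Let the current value be $w=v+\Delta$, and let the next map increase it by $e$. By (2), that map has derivative $1+e\kappa$, where $\kappa=(1+e)/(1-w)$ on the middle branch and $\kappa=1/w$ on the last. The induction step therefore follows from
$$\kappa\,(x+\Delta+\Delta^2)\ge1+2\Delta+e.\tag{8}$$
On the middle branch, $1-w=x-\Delta$ and $x+\Delta+\Delta^2\ge(x-\Delta)(1+2\Delta)$. So the left side of (8) is at least $(1+e)(1+2\Delta)$, which suffices. On the last branch, $w+e\le x$ gives $1+2\Delta+e\le2x+\Delta$, and
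$$x+\Delta+\Delta^2-w(2x+\Delta)=x(x-w)\ge0.$$
This proves (8) and the formula for $L$.

For the gain, suppose Dice can rise from $2v$ to $2u$. Put $g=u-v$, $s=1-\psi(u,v)$ and $s_0=1-\psi(g,0)$, so that $0\le s\le s_0$. Each $\varphi_\tau$ maps $[0,\infty)$ into itself with slope at least one. Hence
$$\Phi(s_0)-s_0\ge\Phi(s)-s\ge\frac{g}{1-u}\ge\frac g{1-g}=1-s_0.$$
By Theorem 2, Dice can also rise from $0$ to $2g$. Such a rise is possible exactly when $s_0\ge y$, that is, when $g\le(1-y)/(2-y)$. $\square$

For $k=1$ this gives $G=4\tau/(1+3\tau)$. That special case also follows from the Jaccard-derived bound and the pure-addition formula in [1].

**Corollary 1 (When adding budgets is exact).** *If $T\le1$, then $L=T$ if and only if $k\le2$.*

**Proof.** Put $v=(1-T)/2$. For $k=1$, (2) gives $\Phi(v)=1-v$. For $k=2$,
$$\varphi_{\tau_2}(v)=(1-v)\frac{1-\tau_1}{1+\tau_1}\ge\frac{1-\tau_1}2,$$
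so again $\Phi(v)=1-v$. In both cases $L=T$.

Suppose $k\ge3$ and $L=T$. Take an extremal chain with $Y=A_0$. Every step then loses exactly its budget. By Lemma 2 and the equality case of Lemma 1, $A_{j-1}\setminus A_j\subseteq Y\subseteq A_{j-1}$ for all $j$. The cases $j=2,3$ give $A_0\subseteq A_1\subseteq A_2$. Since the scores fall, the sizes satisfy $a_0<a_1<a_2$. A reference of size $t$ inside $A_1$ loses
$$\frac{2t(a_2-a_1)}{(a_1+t)(a_2+t)}$$
at step two. This is strictly increasing for $t\le a_1$, and equals $\tau_2$ at $t=a_0$. The reference $A_1$ therefore violates the second certificate. $\square$

## 5 The limit of improvement

### 5.1 A change of variable

Define the increasing, continuously differentiable function
$$\Theta(v)=\begin{cases}-2\ln(1-v),&v\le0,\\ 2v-v^2,&0\le v\le\frac12,\\ \frac34+\frac12\ln(2v),&v\ge\frac12.\end{cases}$$
It is concave on $[0,\infty)$. Write $T^+=\sum_j\tau_j/(1-\tau_j)$.

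**Lemma 3 (Near-translation).** *For all real $v$ and $\tau\in(0,1)$,*
$$\tau\le\Theta(\varphi_\tau(v))-\Theta(v)\le\frac\tau{1-\tau}.$$
*Consequently $T\le\Theta(\Phi(v))-\Theta(v)\le T^+$.*

**Proof.** Write $\varphi=\varphi_\tau(v)$, $e=\varphi-v$ and $x=1-v$.

For the upper bound, first let $v\ge0$. By concavity the increment is at most $e\Theta'(v)$. On the middle branch this equals $\tau(1+e)\le\tau(1+\tau)$. On the last branch it equals $2v\Theta'(v)\,\tau/(1-\tau)$, and $2v\Theta'(v)\le1$. For $v<0$, use $\Theta'(w)\le2/(1-w)$ for $w<1$. The increment is then at most
$$2\ln\frac{1-v}{1-\varphi}=2\ln\Big(1+\frac{\tau}{2-2\tau}\Big)\le\frac\tau{1-\tau}.$$

For the lower bound, fix $v$. As a function of $\tau$, $\varphi$ is continuous, piecewise smooth, and tends to $v$ as $\tau\to0$. It suffices to show that $p=\Theta'(\varphi)\,\partial_\tau\varphi\ge1$.

- On the last branch, $\varphi>\frac12$ and $p=1/(1-\tau^2)$.
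- On the middle branch, $\partial_\tau\varphi=(1+e)^2/(2x)$ and $1+e=x+\varphi$. If $\varphi\ge\frac12$, then $p=(x+\varphi)^2/(4x\varphi)\ge1$. If $\varphi\le\frac12$, then $p=(1+e)^2(1-\varphi)/x\ge(1-\varphi+e)/x=1$.
- For $v<0$, $\partial_\tau\varphi=2x/(2-\tau)^2$. If $\varphi\le0$, then $p\ge x/(1-\varphi)\ge1$. If $\varphi>0$, both factors of $p$ are at least their values at $v=0$.

Summing over the $k$ maps gives the last assertion. $\square$

### 5.2 The sharp constant

**Theorem 4 (Limit of any composition rule).** *Let*
$$\Lambda(x)=\frac x2+\frac{x^2}4+\frac12\ln(1+x),\qquad T_*=\Lambda(1)=\frac34+\frac12\ln2.$$
*For every budget sequence,*
$$\min\{T,T_*\}\le\Lambda(L)\le T^+.\tag{9}$$
*In particular, $\min\{1,T/T_*\}\le L\le\min\{1,T\}$, and $T_*$ cannot be replaced by a smaller constant. If $T\le1$, then also $L\ge T-T^3/6$.*

**Proof.** If $z>0$ in Theorem 3, then $z=(1-L)/2$ and
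$$\Theta(\Phi(z))-\Theta(z)=\Theta\Big(\frac{1+L}2\Big)-\Theta\Big(\frac{1-L}2\Big)=\Lambda(L).$$
Lemma 3 gives (9). If $z\le0$, then $L=1$ and $\Lambda(L)=T_*=\Theta(1)\le\Theta(\Phi(0))\le T^+$.

The function $\Lambda$ is convex on $[0,1]$ and vanishes at zero, so $\Lambda(L)\le T_*L$. This gives the lower bound on $L$. The upper bound is the additive bound of [1], obtained by summing the decrements. If $T\le1$, then $T\le\Lambda(L)\le L+L^3/6\le L+T^3/6$.

Finally, split any $T<T_*$ into enough equal budgets that $T^+<T_*$. Then (9) gives $L<1$, so no smaller constant works. $\square$

For fixed $T$, (9) shows that $L\to\Lambda^{-1}(\min\{T,T_*\})$ as the largest budget tends to zero. The maximizers in Lemma 2 describe the worst chain. It first only adds pixels, and then keeps growing while it discards the original foreground.

**Corollary 2 (One-point updates).** *The least number of one-point updates that can take Dice from $1$ to $0$ is $110$.*

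**Proof.** For $k=110$ we have $T>T_*$, so $L=1$. For $k=109$, follow the recursion from $0$ with $\tau=0.01$. A step of size $e$ ending at or below $\frac12$ advances $\Theta$ by $\tau+e(\tau-e)\le0.010025$. A step starting at or above $\frac12$ advances it by $\frac12\ln\frac{101}{99}<0.010025$. At most one other step occurs, and Lemma 3 bounds it by $0.0102$. Thus $\Theta(\Phi(0))\le1.0929<T_*$, so $\Phi(0)<1$. $\square$

### 5.3 The cost of reaching a mask or a score

For masks $A,B$, put $n=|A\cup B|$ and
$$H(v)=\Theta\Big(\frac{r+vb}a\Big)-\Theta(v),\qquad\Gamma(A,B)=\sup_{v\in\mathbb R}H(v).$$

**Theorem 5 (Certification cost).** *A certified chain from $A$ to $B$ exists if $T\ge\Gamma(A,B)$, and only if $T^+\ge\Gamma(A,B)$. Hence, for $A\ne B$, the least number of updates of budget $\tau$ lies between $(1-\tau)\Gamma/\tau$ and $\lceil\Gamma/\tau\rceil$. Moreover, $\Gamma$ is the largest value of $H(1-x)$ over*
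$$x\in\left\{\frac{q+\sqrt{q^2+4a^2}}{2b},\quad\frac{4n}{5b},\quad\frac{bq}{b^2-a^2},\quad\frac{n+\sqrt{n^2-b^2}}{2b}\right\},\tag{10}$$
*where the third entry is omitted if $a=b$.*

**Proof.** Condition (4) says that $H(v)\le\Theta(\Phi(v))-\Theta(v)$ for all $v$. Lemma 3 gives the existence claims and the count.

For (10), assume $A\ne B$, since otherwise $H=0$. Put $x=1-v$ and $w=(r+vb)/a=(n-bx)/a$. For $v\le-r/b$, we have $H(v)=-2\ln((b-q/x)/a)$, which is nondecreasing in $v$. If $v>\frac12$ and $H(v)>0$, then $w>v$ and $H(v)=\frac12\ln((r/v+b)/a)\le H(\frac12)$. Since $H(0)\ge0$, a global maximum is attained with $v\le\frac12$ and $w\ge0$.

At that maximum, $b\Theta'(w)=a\Theta'(v)$. This equation takes four forms:

| | $0\le w\le\frac12$ | $w\ge\frac12$ |
|---|---|---|
| $v\le0$ | $bx(bx-q)=a^2$ | $bx=4(n-bx)$ |
| $0\le v\le\frac12$ | $b(bx-q)=a^2x$ | $b=4x(n-bx)$ |

Every solution with $x\ge\frac12$ appears in (10). If $a=b$, the lower-left equation forces $q=0$ and hence $A=B$. $\square$

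For disjoint masks of equal size, (10) gives $\Gamma=1/\phi+2\ln\phi\approx1.5805$, where $\phi$ is the golden ratio. Relocating a mask at its original size thus needs between 157 and 159 one-point updates.

Theorem 2 and Lemma 3 bound the speed of repair in the same way. Put
$$E=\Theta(1-v)-\Theta(1-\psi(u,v)).$$
Some certified chain raises Dice from $2v$ to $2u$ if $T\ge E$, and none does if $T^+<E$. For a rise from $0.5$ to $0.9$, $E\approx0.3293$. This takes at least 33 one-point updates, even for a method that knows the reference, and 33 is attainable.

## 6 Pixel grids and other scores

### 6.1 Smoothed Dice on a finite grid

On a finite grid, [1] uses
$$D_\varepsilon(P,Y)=\frac{2|P\cap Y|+\varepsilon}{|P|+|Y|+\varepsilon}$$
and its envelope $C_\varepsilon$ over all pixel references. A *grid chain* satisfies $C_\varepsilon(A_{j-1},A_j)\le\tau_j$.

**Proposition 1 (Transfer to pixels).** *Fix $0<\varepsilon\le2$.*

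1. *Suppose every mask of a grid chain has at least $m\ge1$ pixels, and $\sigma_j=(1+1/m)^2\tau_j<1$ for all $j$. Its initial and final scores against any reference are attained by a divisible chain with budgets $\sigma_j$.*
2. *Every score pair in Theorem 2 is a limit of score pairs of grid chains with the same budgets $\tau_j$, on growing grids.*

**Proof.** Represent pixels by unit intervals. As in [1], add a common piece of measure $\varepsilon/2$ to all masks and references. This turns $D_\varepsilon$ into $D$.

Consider one step, with augmented sizes $a,b\ge m$. By the construction in Lemma 1, its divisible envelope is the supremum over positive $t\in[r,a]$ of
$$\frac{2t}{a+t}-\frac{2(t-r)}{b+t}=\frac{2qt+2ar}{(a+t)(b+t)},$$
since sizes below $r$ are dominated by $t=r$. Pixel references realize $t=r+\varepsilon/2,\ r+\varepsilon/2+1,\dots,a$. Rounding up to one of these increases $t$ by at most one. The numerator does not decrease, and the denominator grows by a factor of at most $(1+1/m)^2$. So the divisible envelope is at most $\sigma_j$, which proves part 1.

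For part 2, decrease $u$ slightly so that the condition in Theorem 2 is strict. By continuity, it still holds with slightly smaller budgets. Dilate the resulting intervals by a large factor and round their endpoints to integers. For all masks $P,P'$ and references $Y$,
$$|D(P,Y)-D(P',Y)|\le 3\,|P\triangle P'|/|P|.$$
Rounding and augmentation therefore change all scores and divisible envelopes by $o(1)$. Since $C_\varepsilon$ is at most the augmented divisible envelope, the budgets $\tau_j$ are eventually met. $\square$

### 6.2 Weighted F-measures

The near-optimality of adding budgets depends on the score. For $\lambda\in(0,1)$ and $\mu=1-\lambda$, consider
$$F_\lambda(P,Y)=\frac{|P\cap Y|}{\lambda|P|+\mu|Y|}.$$
Dice is the case $\lambda=\frac12$, and small $\lambda$ emphasizes recall.

**Proposition 2 (Dependence on the score).** *In the divisible model, let $k_\lambda(\tau)$ be the least number of updates, each with $F_\lambda$-envelope at most $\tau$, that can take $F_\lambda$ from $1$ to $0$. Then*
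$$\lim_{\tau\to0}\tau\,k_\lambda(\tau)=\begin{cases}\dfrac{1+\lambda}2+\lambda\ln\dfrac1\lambda,&\lambda\ge\frac12,\\[2mm] \dfrac{3+2\ln(2\mu/\lambda)}{8\mu},&\lambda\le\frac12.\end{cases}$$
*This limit tends to $1$ as $\lambda\to1$ and to infinity as $\lambda\to0$.*

**Proof.** For $0\le d<d'\le1$, repeat Lemma 1 with $t_0=\lambda d'a/(1-\mu d')$. A reference with $F_\lambda(A,Y)\ge d'$ and $F_\lambda(B,Y)\le d$ exists exactly when $r+\lambda db\ge(1-\mu d)t_0$. Put $\rho=r/a$ and $g=b/a-1$. As in Lemma 2, an update meets budget $\tau$ exactly when
$$N_\tau(\rho,g):=\max_{0\le d\le1-\tau}\big(1-\mu(d+\tau)\big)\big(\rho/\lambda+dg\big)\le\tau.$$
On the cone $\rho\ge0$, $\rho+g\ge0$, these homogeneous functions converge locally uniformly to $N_0$, which is continuous and positive away from the origin. Hence $N_\tau/N_0\to1$ uniformly there. The counterpart of (3) is therefore $v+(1+o(1))\tau f(v)$, uniformly for $v\in[0,1]$, where $f(v)$ maximizes $\rho+vg$ on the cone subject to $N_0\le1$.

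That constraint says
$$\rho+vg\le h(v):=\frac{\lambda^2}{\lambda-\mu v}\qquad(0\le v\le\lambda).$$
The function $h$ is convex and increasing. On $(0,\lambda]$, the ratio $h(v)/v$ decreases to its minimum at $v_0=\min\{\lambda,\lambda/(2\mu)\}$. Tangents at $v\le v_0$ have nonnegative intercept, so $f=h$ on $[0,v_0]$. For $v\ge v_0$, the last paragraph of Lemma 2's proof gives the upper bound $f(v)\le vh(v_0)/v_0$. The feasible point $(0,h(v_0)/v_0)$ attains it.

Complete loss means $Y=A_0$ and $A_k\cap A_0=\varnothing$. The backward recursion (5) and the intervals (6) show that this is possible exactly when the $k$-fold iterate from $0$ reaches $1$. Since $f$ is positive and continuous, $\tau k_\lambda(\tau)$ converges to
$$\int_0^1\frac{dv}{f(v)}=\frac{v_0}\lambda-\frac{\mu v_0^2}{2\lambda^2}+\frac{v_0}{h(v_0)}\ln\frac1{v_0}.$$
Substituting $v_0$ gives the formula. $\square$

## 7 Discussion and limitations

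Better accounting cannot remove the conservatism observed in [1]. For example, ten one-point updates can really lose more than 9.98 points, by Theorem 4. The extremal masks and references are intervals, or rectangles in the plane. Assuming that the true reference is nonempty, connected or convex therefore does not improve the composition of these certificates.

The lower bounds concern guarantees that use only the budgets. A system that stores its first mask can certify the final pair directly and may obtain a smaller value. Certificates computed over a restricted family of references are also outside our analysis.

The exact formulas assume divisible masks and no smoothing. Proposition 1 controls the score discrepancy for large masks but says little about objects of a few pixels. The worst-case examples also need enough background to grow into. Theorems 1 and 5 have no such requirement, because their chains stay inside $A\cup B$. We report no experiments, and all numbers come from the displayed formulas.

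## 8 Conclusion

For divisible masks, one scalar recursion determines which masks and scores a sequence of Dice-certified updates can reach. For total budget at most one, the sum is exact for two updates and loose for three or more. The available improvement is limited by the sharp constant $\frac34+\frac12\ln2$. The same recursion bounds how quickly any certified method can repair a mask.
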